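\documentclass[a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sp}{{\mathbb S^{d-1}}}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tT}{\mathrm T}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Slicing onto Subspaces:\\ Optimal Rates by a Noncommutative Lattice Rule}
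\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slicing reduces a radial kernel on $\R^d$ to one on $\R^k$ by the formula $F(\|x\|)=\E_V[f(\|\Pi_Vx\|)]$, where $\Pi_V$ projects onto a uniformly distributed $k$-dimensional subspace. In computations, the expectation is replaced by a weighted sum over $P$ subspaces. For all fixed $1\le k<d$, we determine the optimal order in $P$ of the root mean square error. For randomized rules and functions $f$ of Sobolev smoothness $s\ge0$, it is $P^{-1/2-s/n}$ with $n=\max\{k,d-k\}$, although the Grassmannian has dimension $k(d-k)$. One explicit randomized rule with positive weights attains this order for all $s$. It combines John's differential equations with a version of Frolov's cubature that is built from a division algebra. For the Riesz kernel $\|x\|^r$ with $r>-k/2$, $r\notin2\N_0$, the optimal order is $P^{-1/2-(2r+k)/(2n)}$. If $k\le d/2$, then no sum of $P$ square integrable functions of $k$ linear forms has a better order in $L^2$ of the unit ball. If $r>0$, the order is also attained uniformly on the unit sphere, up to a power of $\log P$ when $k<d/2$. In contrast, a smooth $n$-dimensional family of subspaces carries an exact positive slicing formula only if $\min\{k,d-k\}$ is at most the Radon--Hurwitz number of $n$.
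\end{abstract}

\section{Introduction}

Kernel methods in machine learning, particle simulations and scattered data approximation all lead to sums
\begin{equation}\label{eq:sum}
\sum_{i=1}^N c_i\,F(\|x_i-x_j\|),\qquad j=1,\dots,N,
\end{equation}
with many points $x_i\in\R^d$. In two or three dimensions, the fast multipole method \cite{GR} and fast Fourier summation \cite{PSN} approximate them in almost linear time, but the cost of both grows exponentially with $d$. For positive definite kernels, random Fourier features \cite{RR} avoid this growth.

Slicing \cite{H} passes to low dimensions by projection. Let $\G$ be the Grassmannian of $k$-dimensional subspaces of $\R^d$, with uniform distribution $\mathcal U$, and let $\Pi_V$ be the orthogonal projection onto $V\in\G$. One finds a function $f$ with
\begin{equation}\label{eq:slice}
F(\|x\|)=\E_{V\sim\mathcal U}\big[f(\|\Pi_Vx\|)\big],
\end{equation}
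and approximates
\begin{equation}\label{eq:rule}
F(\|x\|)\approx\sum_{p=1}^Pw_p\,f(\|\Pi_{V_p}x\|).
\end{equation}
Then \eqref{eq:sum} splits into $P$ radial sums in $\R^k$. Two questions arise: how to find $f$, and how large $P$ has to be. For lines, that is, for $k=1$, the first one was answered by Rux, Quellmalz and Steidl \cite{RQS}, see also \cite{RHN}. They mention projections with $k>1$ as a topic of interest that they leave aside. The second question was studied for lines by Hertrich, Jahn and Quellmalz \cite{HJQ}, who obtain the error $\mathcal O(P^{-s/(d-1)})$ for integrands of Sobolev smoothness $s>(d-1)/2$.

Since fast summation is available for small $k>1$ as well, one would like to know whether larger slices improve the rate. General cubature on $\G$ suggests the opposite, because it gives the worst-case order $P^{-s/(k(d-k))}$, see \cite{BEG} and the recent work \cite{SGL} on matrix manifolds. However, the integrands in \eqref{eq:slice} are special. Rules with positive weights that are exact for all even polynomials $f$ of degree at most $2t$ are the tight $t$-fusion frames of Bachoc and Ehler \cite{BE}, see also \cite{Mis}. Exactness amounts to $\binom{2t+d-1}{d-1}$ linear conditions, and accordingly $\mathcal O(t^{d-1})$ subspaces suffice \cite{BE}. This is the same order as for lines. Complex and quaternionic projective designs give $\mathcal O(t^{d-k})$ if $k\in\{2,4\}$ divides $d$, cf.\ \cite{BE}. These examples come from Hopf fibrations, which exist only in special dimensions.

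In this paper, we show that for all $d$ and $k$ the slicing problem behaves like an integration problem of dimension
\[
n\coloneqq\max\{k,d-k\}.
\]
For $2\le k\le d-2$, this is less than $d-1$, and for $k=d/2$ it is $d/2$. More precisely, we prove the following for fixed $d$.
\begin{itemize}
\item For smoothness $s\ge0$, the optimal root mean square error of randomized rules has the order $P^{-1/2-s/n}$. A single unbiased rule with positive weights attains it for all $s$ (Theorems~\ref{thm:upper} and~\ref{thm:optimal}).
\item For Riesz, Laplace and Mat\'ern kernels with a singularity $\|x\|^r$ at the origin, $r>-k/2$, $r\notin2\N_0$, the optimal $L^2$ error on the unit sphere has the order $P^{-1/2-(2r+k)/(2n)}$ (Theorem~\ref{thm:optimal}). If $r>0$, this order is also attained in the uniform norm, with an additional power of $\log P$ when $k<d/2$ (Theorem~\ref{thm:uniform}).
\item All the roughly $t^{d-1}$ conditions for a tight $t$-fusion frame can be met up to an error $\varepsilon$ with $t^n$ subspaces, times a power of $\log(t/\varepsilon)$ (Theorem~\ref{thm:design}).
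\end{itemize}

For the distance kernel, $r=1$, the uniform problem is the approximation of the Euclidean ball by Minkowski sums of $k$-dimensional discs. The case $k=1$ is the classical zonotope problem, whose sharp order is known without logarithms \cite{BL,BLM,Mat,Sie}. For sums of $P$ arbitrary functions of $k$ linear forms, the order of approximation of Sobolev classes on the ball was found in \cite{GSSV}. There the summands need not be radial and may all be different. For the above Riesz kernels and $k\le d/2$, we will see that this freedom does not improve the order in $L^2$ (Theorem~\ref{thm:ridge}).

The natural way to reach the exponent $n$ would be to restrict \eqref{eq:slice} to a smooth $n$-dimensional family of subspaces. In general this is topologically impossible, for example for planes in $\R^5$ (Proposition~\ref{prop:RH}). Our construction is arithmetic instead. In a chart of $\G$, the integrands are, up to a smooth factor, superpositions of plane waves whose frequencies are matrices of rank one. This is the content of John's equations \cite{John}. We therefore use a lattice rule whose dual lattice stays far from such matrices, namely an order in a division algebra. These orders are known from space-time coding \cite{SRS,EKPKL}, and Delsarte's rank-metric codes \cite{Del} are their analogue over finite fields. The rule is a noncommutative version of Frolov's cubature \cite{Fro}. Its randomization and variance analysis follow Krieg and Novak \cite{KN} and Ullrich \cite{Ull}, with the determinant in place of the product of the coordinates. We are not aware of an earlier use of such lattices for cubature.

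Outline of the paper: Section~\ref{sec:back} expresses the slicing error by Jacobi polynomials. Section~\ref{sec:lattice} develops the lattice rule on matrices. In Section~\ref{sec:mean}, we transfer it to the Grassmannian and prove the matching lower bounds. Section~\ref{sec:uniform} deals with uniform errors and exact formulas, and Section~\ref{sec:concl} lists what remains open. Several proofs are deferred to the appendix.

\section{Projecting, Averaging and Slicing}\label{sec:back}

Throughout, $1\le k\le d-1$, $m\coloneqq d-k$ and $n=\max\{k,m\}$. The uniform probability measures on $\Sp$ and on $\Sp\cap V$ are $\sigma$ and $\sigma_V$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $(\Sp,\sigma)$. Positive constants $c,C$ may change from line to line. They depend on $d$, on the smoothness parameter $s$, and, in statements about a fixed kernel, on that kernel. We write $a\asymp b$ for $cb\le a\le Cb$.

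If one of $x\in\Sp$ and $V\in\G$ is fixed and the other is uniformly distributed, then $u=\|\Pi_Vx\|^2$ has the beta distribution
\[
\mathrm d\varrho(u)=\mathrm B(\tfrac k2,\tfrac m2)^{-1}u^{\frac k2-1}(1-u)^{\frac m2-1}\dd u .
\]
Thus \eqref{eq:slice} is the Abel-type relation $F(z)=\int_0^1f(z\sqrt u)\dd\varrho(u)$. It commutes with dilations. We therefore consider $\|x\|=1$, and reach other radii $z$ by passing to $f(z\,\cdot)$.

Let $q_\ell$ be the orthonormal Jacobi polynomials of $\varrho$. By \cite[(4.1.1), (4.3.3)]{Sze}, they satisfy
\begin{equation}\label{eq:ends}
q_\ell(1)^2\asymp(1+\ell)^{m-1},\qquad q_\ell(0)^2\asymp(1+\ell)^{k-1}.
\end{equation}
We always assume that $f$ is real with $f(\sqrt\cdot)\in L^2(\varrho)$, and set
\[
\hat f_\ell\coloneqq\int_0^1f(\sqrt u)\,q_\ell(u)\dd\varrho(u),\qquad
\|f\|_{(s)}^2\coloneqq\sum_{\ell\ge0}(1+\ell)^{2s}\hat f_\ell^{\,2}.
\]
In particular, $F(1)=\hat f_0$. By the next lemma, $\|f\|_{(s)}$ is equivalent to the norm of $x\mapsto f(\|\Pi_Vx\|)$ in the Sobolev space $H^s(\Sp)$.

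A \emph{rule of size $P$} is a measure $\nu=\sum_{p=1}^Pw_p\delta_{V_p}$ on $\G$ with real weights, which may be zero. It is \emph{positive} if all $w_p\ge0$. Its error is
\[
e_\nu(x)\coloneqq\sum_{p=1}^Pw_pf(\|\Pi_{V_p}x\|)-F(1),\qquad x\in\Sp .
\]
The errors for the Jacobi polynomials are
\[
\Delta_\ell(x)\coloneqq\sum_{p=1}^Pw_pZ_\ell(V_p,x)-\delta_{\ell,0},
\qquad\text{where}\quad Z_\ell(V,x)\coloneqq q_\ell(\|\Pi_Vx\|^2).
\]
Finally, we need the \emph{averaging operator}, or Funk transform, $\A\varphi(V)\coloneqq\int\varphi\dd\sigma_V$. The following facts are standard, cf.\ \cite[Sect.~5]{BE}.

\begin{lemma}\label{lem:zonal}
\begin{enumerate}[i)]
\item The function $Z_\ell(V,\cdot)$ is a spherical harmonic of degree $2\ell$. Hence
\begin{equation}\label{eq:parseval}
\|e_\nu\|_2^2=\sum_{\ell\ge0}\hat f_\ell^{\,2}\,\|\Delta_\ell\|_2^2 .
\end{equation}
\item For $s\in\N_0$ and $x\in\Sp$, we have $\|Z_\ell(\cdot,x)\|_{H^s(\G)}\le C(1+\ell)^s$.
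\item Every polynomial $\varphi$ on $\Sp$ fulfills
\begin{equation}\label{eq:funk}
\int\varphi\dd\sigma_V=\sum_\ell q_\ell(1)\langle\varphi,Z_\ell(V,\cdot)\rangle,\qquad
\int\varphi\dd\sigma_{V^\perp}=\sum_\ell q_\ell(0)\langle\varphi,Z_\ell(V,\cdot)\rangle .
\end{equation}
\item We have $Z_\ell(\cdot,x)=\A\varphi$ for a spherical harmonic $\varphi$ of degree $2\ell$ with $\|\varphi\|_\infty\le C(1+\ell)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Average a polynomial $\varphi$ over $\mathrm O(V)\times\mathrm O(V^\perp)$. On the sphere, the result is a polynomial in $u$ of degree at most $\frac12\deg\varphi$, namely $\sum_\ell\langle\varphi,Z_\ell(V,\cdot)\rangle q_\ell(u)$. Evaluation at $u=1$ and $u=0$ gives iii). We also see that $Z_\ell(V,\cdot)$ is orthogonal to all polynomials of degree less than $2\ell$, which gives i).

Since $Z_\ell(RV,Rx)=Z_\ell(V,x)$ for rotations $R$, the Casimir operator of $\mathrm{SO}(d)$ acts equally on both arguments. So $Z_\ell(\cdot,x)$ is an $L^2$-normalized eigenfunction of the Laplace--Beltrami operator of $\G$ with eigenvalue $-2\ell(2\ell+d-2)$, and ii) follows by elliptic regularity. For iv), apply iii) to the reproducing kernel at $x$ of the harmonics of degree $2\ell$, and divide by $q_\ell(1)$.
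\end{proof}

Many kernels in use have a power singularity at the origin. Let $r>-k/2$ and $r\notin2\N_0$. We say that $f$ has \emph{order $r$} if
\[
f(z)=f_0(z^2)+z^rf_1(z^2)\quad\text{with}\quad f_0,f_1\in\mathcal C^\infty([0,1]),\quad f_1(0)\ne0 .
\]
The next lemma is proved in Appendix~\ref{app:coef}.

\begin{lemma}\label{lem:coef}
If $f$ has order $r$, then $\hat f_\ell^{\,2}\asymp\ell^{-2r-k-1}$ for all sufficiently large $\ell$.
\end{lemma}

\begin{example}\label{ex:kernels}
i) The Riesz kernel $F(z)=z^r$ is sliced by
\[
f(z)=\frac{\Gamma(\frac k2)\,\Gamma(\frac{d+r}2)}{\Gamma(\frac d2)\,\Gamma(\frac{k+r}2)}\,z^r .
\]
For $k\ge3$, our setting includes the Coulomb kernel $1/\|x\|$.

ii) The factor in i) grows polynomially in $r$. So if $F(z)=F_0(z^2)+z^rF_1(z^2)$ with entire functions $F_0,F_1$ and $F_1(0)\neq0$, then termwise slicing gives a function $f$ of order $r$. This covers the Laplace kernel with $r=1$, and the Mat\'ern kernels of non-integer smoothness $r/2$.
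\end{example}

\section{Cubature on Matrices}\label{sec:lattice}

We equip $\R^{n\times n}$ with the inner product $\langle X,Y\rangle=\tr(X^\tT Y)$, the spectral norm $\|\cdot\|$ and the Fourier transform $\hat G(Y)=\int G(X)\e^{-2\pi\ii\langle X,Y\rangle}\dd X$. A lattice $\Gamma\subset\R^{n\times n}$ of full rank $n^2$ is called \emph{$T$-admissible} if
\[
|\det\gamma|\ge T\qquad\text{for all}\quad\gamma\in\Gamma\setminus\{0\}.
\]
Such lattices come from the classical cyclic algebras, cf.\ \cite{SRS}. We include the construction.

\begin{lemma}\label{lem:exist}
There is a $1$-admissible lattice $\Lambda\subset\R^{n\times n}$.
\end{lemma}

\begin{proof}
For $n=1$ take $\mathbb Z$. Otherwise, use Dirichlet's theorem to choose a prime $p_1\equiv1\bmod2n$ and a prime $p_2$ that is a primitive root modulo $p_1$. The $p_1$-th cyclotomic field has a real subfield $\mathbb K$ of degree $n$ whose Galois group is cyclic, say with generator $\tau$. Let $\mathfrak o$ be its ring of integers. The prime $p_2$ is inert, so $\mathfrak o/p_2\mathfrak o$ is a field.

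Set $D(a)\coloneqq\operatorname{diag}(a,\tau a,\dots,\tau^{n-1}a)$. Let $J$ have ones on the superdiagonal, $p_2$ in the lower left corner and zeros elsewhere. Then $J^n=p_2I$ and $JD(a)=D(\tau a)J$. Define
\[
\Lambda\coloneqq\Big\{\sum_{j=0}^{n-1}D(a_j)J^j:\ a_0,\dots,a_{n-1}\in\mathfrak o\Big\}.
\]
The $n$ summands occupy disjoint sets of entries, and each runs through a lattice of rank $n$. So $\Lambda$ has full rank. Applying $\tau$ to the entries of $\lambda\in\Lambda$ gives $J\lambda J^{-1}$. Hence $\det\lambda\in\mathfrak o\cap\Q=\mathbb Z$.

It remains to show $\det\lambda\ne0$ for $\lambda\ne0$. If $a_0\in p_2\mathfrak o$, then $\lambda J^{-1}\in\Lambda$, and we replace $\lambda$ by this matrix. As $J^{-n}=p_2^{-1}I$ and $\Lambda$ is discrete, we reach $a_0\notin p_2\mathfrak o$ after finitely many steps. Modulo $p_2$, the matrix $\lambda$ is then upper triangular with nonzero diagonal entries.
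\end{proof}

\begin{example}
For $n=2$, we may take $p_1=5$ and $p_2=2$. Then $\Lambda$ consists of the matrices $\left(\begin{smallmatrix}a&b\\2\tau b&\tau a\end{smallmatrix}\right)$ with $a,b\in\mathbb Z[\frac{1+\sqrt5}2]$. For $n=3$, we may take $\mathbb K=\Q(\cos\frac{2\pi}7)$ and $p_2=3$.
\end{example}

\begin{lemma}\label{lem:count}
Let $\Gamma$ be $T$-admissible for some $T>0$.
\begin{enumerate}[i)]
\item Distinct points of $\Gamma$ have distance at least $T^{1/n}$. The number of nonzero $\gamma\in\Gamma$ with $\|\gamma\|\le1$ is zero if $T>1$, and at most $3^{n^2}T^{-n}$ otherwise.
\item If $Y$ has rank at most one, then $(1+\|\gamma-Y\|)^n\ge T/(1+\|Y\|)$ for all nonzero $\gamma\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The separation follows from $\|\gamma\|^n\ge|\det\gamma|$. By comparing volumes, the unit ball contains at most $(1+2T^{-1/n})^{n^2}$ lattice points, which gives i). For ii), set $K\coloneqq\|\gamma-Y\|$. The largest singular value of $\gamma$ is at most $\|Y\|+K$, and all others are at most $K$. Hence $T\le(\|Y\|+K)K^{n-1}\le(1+\|Y\|)(1+K)^n$.
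\end{proof}

Fix $\Lambda$ as in Lemma~\ref{lem:exist}, and let $\mathcal B\coloneqq\{U\in\R^{n\times n}:\|U-2I\|\le1\}$. The singular values of $U\in\mathcal B$ lie in $[1,3]$. For $T\ge1$ and $U\in\mathcal B$, the lattice $\Gamma\coloneqq T^{1/n}U\Lambda$ is $T$-admissible and has covolume $|\Gamma|\asymp T^n$. With its dual lattice $\Gamma^*=T^{-1/n}U^{-\tT}\Lambda^*$ and a shift $S\in\R^{n\times n}$, we define
\[
Q(G)\coloneqq\frac1{|\Gamma|}\sum_{X\in\Gamma^*+S}G(X).
\]
For $G\in\mathcal C_c^\infty(\R^{n\times n})$, Poisson's summation formula reads
\begin{equation}\label{eq:poisson}
Q(G)-\int G=\sum_{\gamma\in\Gamma\setminus\{0\}}\hat G(\gamma)\,\e^{2\pi\ii\langle\gamma,S\rangle}.
\end{equation}
In the \emph{deterministic version}, $U=I$ and $S=0$. In the \emph{randomized version}, $U$ is uniform in $\mathcal B$ and, given $U$, the shift $S$ is uniform in a fundamental domain of $\Gamma^*$. The shift makes $Q(G)$ unbiased for every integrable $G$. Its variance is controlled by Cayley's operator
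\[
\Omega\coloneqq\det\big(\partial/\partial X_{ij}\big)_{i,j=1}^n .
\]

\begin{theorem}\label{thm:frolov}
For $G\in\mathcal C_c^\infty(\R^{n\times n})$ and $s\in\N_0$, the randomized version fulfills
\[
\E\Big|Q(G)-\int G\Big|^2\le\frac C{T^n}\int_{|\det Y|\ge T}|\hat G(Y)|^2\dd Y\le\frac{C}{T^{n+2s}}\,\|\Omega^sG\|_{L^2}^2 .
\]
\end{theorem}

\begin{proof}
Let $\Gamma_0\coloneqq T^{1/n}\Lambda$. By \eqref{eq:poisson} and Parseval's identity in $S$, the left-hand side equals $\sum_{\gamma\in\Gamma_0\setminus\{0\}}\E|\hat G(U\gamma)|^2$. Since $U\mapsto U\gamma$ has the Jacobian $|\det\gamma|^n$, this is
\[
\int|\hat G(Y)|^2\,h(Y)\dd Y\qquad\text{with}\quad
h(Y)\coloneqq\frac1{\operatorname{vol}\mathcal B}\sum_{\substack{\gamma\in\Gamma_0\setminus\{0\}\\ Y\gamma^{-1}\in\mathcal B}}|\det\gamma|^{-n}.
\]
If $Y\gamma^{-1}\in\mathcal B$, then $Y$ is invertible, $\|\gamma Y^{-1}\|\le1$ and $|\det\gamma|\ge3^{-n}|\det Y|$. The lattice $\Gamma_0Y^{-1}$ is $T/|\det Y|$-admissible. By Lemma~\ref{lem:count}\,i), the sum is empty if $|\det Y|<T$, and otherwise it has at most $3^{n^2}(|\det Y|/T)^n$ terms. Thus $h\le CT^{-n}$, which proves the first inequality. The second one is Plancherel's theorem, since $\Omega$ has the symbol $(2\pi\ii)^n\det Y$.
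\end{proof}

\section{Slicing in the Mean Square Sense}\label{sec:mean}

\subsection{A Lattice Rule on the Grassmannian}\label{sec:rule}

For $X\in\R^{n\times n}$, let $A\in\R^{m\times k}$ always denote its upper left block, and set
\[
V_X\coloneqq\{(v,Av):v\in\R^k\}\in\G .
\]
The matrices $A$ form a chart of $\G$, in which $\mathcal U$ has a density proportional to $\det(I+A^\tT A)^{-d/2}$. The other entries of $X$ are dummy variables.

The operator $\Omega$ has order $n$. The next lemma shows that it acts on Funk transforms like an operator of order one.

\begin{lemma}\label{lem:john}
Let $\varphi\in\mathcal C^\infty(\Sp)$, and let $\tilde\varphi$ be its extension to $\R^d\setminus\{0\}$ that is homogeneous of degree $-k$. Then
\begin{equation}\label{eq:john}
g(X)\coloneqq\frac{\A\varphi(V_X)}{\det(I+A^\tT A)^{1/2}}=\int_{\mathbb S^{k-1}}\tilde\varphi(v,Av)\dd v,
\end{equation}
where $\mathrm dv$ is the uniform probability measure. For $W\in\mathcal C_c^\infty(\R^{n\times n})$ and $s\in\N_0$, we have
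\[
\|\Omega^s(Wg)\|_{L^2}\le C_{W,s}\,\|\A\varphi\|_{H^s(\G)} .
\]
\end{lemma}

\begin{proof}
The map $v\mapsto(v,Av)$ is $B\coloneqq(I+A^\tT A)^{1/2}$ followed by an isometry onto $V_X$. On $\mathbb S^{k-1}$, the map $v\mapsto Bv/\|Bv\|$ has the Jacobian $\det B\,\|Bv\|^{-k}$. This gives \eqref{eq:john}. Differentiation under the integral yields John's equations
\[
\frac{\partial^2g}{\partial X_{ia}\partial X_{jb}}-\frac{\partial^2g}{\partial X_{ib}\partial X_{ja}}=0 .
\]
They hold for all indices, because both terms vanish if one of the rows or columns lies outside the block $A$. By Laplace expansion, every minor of $(\partial/\partial X_{ij})$ of size at least two annihilates $g$.

Now consider the Leibniz formula
\[
\Omega(Wg)=\sum_\beta\frac1{\beta!}\,\partial^\beta W\cdot(\partial^\beta\det)(\partial)\,g .
\]
Each polynomial $\partial^\beta\det$ is a constant or, up to sign, a minor. Therefore only $g$ and its first derivatives remain on the right. All derivatives of $g$ fulfill John's equations as well. By induction, $\Omega^s(Wg)=\sum_{|\beta|\le s}W_\beta\,\partial^\beta g$ with functions $W_\beta\in\mathcal C_c^\infty$ that depend only on $W$ and $s$. The estimate follows.
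\end{proof}

Choose finitely many rotations $R_i$ such that the charts $R_iV_X$ cover $\G$, and a smooth partition of unity with compact supports in these charts. Multiply its members by the density of $\mathcal U$ and by a smooth, compactly supported probability density in the dummy variables. We obtain nonnegative $W_i\in\mathcal C_c^\infty(\R^{n\times n})$ with
\begin{equation}\label{eq:partition}
\int_\G h\dd\mathcal U=\sum_i\int W_i(X)\,h(R_iV_X)\dd X\qquad\text{for all}\quad h\in L^1(\G).
\end{equation}
For later use, we take all $W_i$ in the Gevrey class of order two, that is, $|\partial^\beta W_i|\le C^{|\beta|+1}\beta!^2$. This is possible because the charts are real analytic, cf.\ \cite[Ch.~1]{Rod}. Applying $Q$ to \eqref{eq:partition} gives the positive rule
\begin{equation}\label{eq:nuT}
\nu_T\coloneqq\frac1{|\Gamma|}\sum_i\sum_{X\in\Gamma^*+S}W_i(X)\,\delta_{R_iV_X}.
\end{equation}
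Its weights are at most $CT^{-n}$. The points of $\Gamma^*$ are $cT^{-1/n}$-separated in a space of dimension $n^2$. Hence $\nu_T$ has at most $C_0T^n$ nonzero terms, where $C_0$ does not depend on $T$, $U$ or $S$.

\begin{theorem}\label{thm:upper}
For every $P\in\N$, there is a random positive rule $\nu$ of size $P$ such that for all $f$ with $\|f\|_{(0)}<\infty$, all $x\in\Sp$ and all $s\ge0$, we have $\E\,e_\nu(x)=0$ and
\begin{equation}\label{eq:main}
\E\,|e_\nu(x)|^2\le\frac CP\sum_{\ell\ge0}\min\Big\{1,\frac{1+\ell}{P^{1/n}}\Big\}^{2s}\hat f_\ell^{\,2}
\le C\,P^{-1-\frac{2s}n}\,\|f\|_{(s)}^2 .
\end{equation}
The constant depends only on $d$ and $s$.
\end{theorem}

\begin{proof}
If $P<C_0$, one uniformly distributed subspace with weight one will do. Otherwise, let $T\coloneqq(P/C_0)^{1/n}$ and take the randomized version of $\nu_T$. It is unbiased by \eqref{eq:partition}.

Fix $x$ and $\ell$, and write $Z_\ell(\cdot,x)=\A\varphi$ by Lemma~\ref{lem:zonal}\,iv). Then $\Delta_\ell(x)$ is the sum over $i$ of the errors of $Q$ for the integrands
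\begin{equation}\label{eq:pieces}
W_i(X)\,Z_\ell(R_iV_X,x)=\tilde W_i(X)\,g_i(X),\qquad\tilde W_i\coloneqq W_i\det(I+A^\tT A)^{1/2},
\end{equation}
where $g_i$ is the function \eqref{eq:john} for $\varphi\circ R_i$. Theorem~\ref{thm:frolov}, Lemma~\ref{lem:john} and Lemma~\ref{lem:zonal}\,ii) give
\[
\E|\Delta_\ell(x)|^2\le C_j\,T^{-n-2j}(1+\ell)^{2j}\qquad\text{for all}\quad j\in\N_0 .
\]
We use $j=0$ and $j=\lceil s\rceil$ and integrate over $x$. By \eqref{eq:parseval}, the bound \eqref{eq:main} holds for $\E\|e_{\nu_T}\|_2^2$. Finally, let $\nu$ be the image of $\nu_T$ under an independent, uniformly distributed rotation. It is still unbiased, and $\E|e_\nu(x)|^2=\E\|e_{\nu_T}\|_2^2$ for every $x$.
\end{proof}

\subsection{Optimality}

The lower bounds rest on a polynomial that vanishes on all slices, or on all their complements.

\begin{lemma}\label{lem:fool}
Let $E_1,\dots,E_P\subset\R^d$ be subspaces of dimension $d-n$ and let $t\in\N$. Then there is a homogeneous polynomial $\psi$ of degree $2t$ that vanishes on all $E_p$ and fulfills
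\[
0\le\psi\le1\ \text{ on }\Sp,\qquad\int\psi\dd\sigma\ge1-CPt^{-n}.
\]
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $t$ form a subspace of $L^2(\sigma)$ of dimension $N\asymp t^{d-1}$. By rotation invariance, the squares of any orthonormal basis add up to $N$ on $\Sp$. Vanishing on $E_p$ imposes at most $Ct^{d-n-1}$ linear conditions. Let $(h_j)$ be an orthonormal basis of the polynomials that vanish on all $E_p$, and set $\psi\coloneqq N^{-1}\sum_jh_j^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $L\in\N_0$ there is $C_L$ such that all rules of size $P$ and all integers $t\ge C_LP^{1/n}$ fulfill
\[
\|\Delta_0\|_2^2+\sum_{\ell=L+1}^{L+t}\ell^{\,n-1}\|\Delta_\ell\|_2^2\ge c .
\]
\end{lemma}

\begin{proof}
If $k\le m$, let $E_p\coloneqq V_p$ and $b_\ell\coloneqq q_\ell(1)$. Otherwise, let $E_p\coloneqq V_p^\perp$ and $b_\ell\coloneqq q_\ell(0)$. In both cases $\dim E_p=d-n$, and $b_\ell^2\asymp(1+\ell)^{n-1}$ by \eqref{eq:ends}. Take $\psi$ from Lemma~\ref{lem:fool}.

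Let $\mathcal P$ be the space of even polynomials of degree at most $2L$ on $\Sp$. If $C_L$ is large, then all $h\in\mathcal P$ satisfy
\[
\int(1-\psi)h^2\dd\sigma\le CPt^{-n}\|h\|_\infty^2\le\tfrac12\|h\|_2^2 .
\]
So there is $h\in\mathcal P$ with $\|h\|_2\le2$ and $\int\psi hh'\dd\sigma=\int h'\dd\sigma$ for all $h'\in\mathcal P$. The even polynomial $\varphi\coloneqq\psi h$ has degree at most $2L+2t$, mean one, no harmonic components of degrees $2,\dots,2L$, and norm $\|\varphi\|_2\le2$. It vanishes on all $E_p$, so \eqref{eq:funk} yields
\[
0=\sum_pw_p\int\varphi\dd\sigma_{E_p}=1+\Big\langle\varphi,\ \Delta_0+\sum_{\ell=L+1}^{L+t}b_\ell\Delta_\ell\Big\rangle .
\]
The $\Delta_\ell$ are orthogonal, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $1\le k\le d-1$ and $n=\max\{k,d-k\}$.
\begin{enumerate}[i)]
\item For every $s\ge0$, the infimum over all random rules of size $P$ satisfies
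\[
\inf_\nu\ \sup_{\|f\|_{(s)}\le1}\big(\E\|e_\nu\|_2^2\big)^{1/2}\asymp P^{-\frac12-\frac sn}.
\]
\item If $f$ has order $r$ and $F(1)\ne0$, then the infimum over all rules of size $P$ satisfies
\[
\inf_\nu\|e_\nu\|_2\asymp P^{-\alpha},\qquad
\alpha\coloneqq\frac12+\frac{2r+k}{2n}=
\begin{cases}\frac{d+2r}{2(d-k)}&\text{if }k\le d/2,\\[2pt]1+\frac rk&\text{if }k\ge d/2.\end{cases}
\]
\end{enumerate}
The lower bounds hold for arbitrary real weights. The rule of Theorem~\ref{thm:upper} attains both orders in root mean square.
\end{theorem}

\begin{proof}
i) The upper bound is \eqref{eq:main}. Let a random rule have worst-case error $\varepsilon$. Testing with $f(z)=(1+\ell)^{-s}q_\ell(z^2)$ gives $\E\|\Delta_\ell\|_2^2\le\varepsilon^2(1+\ell)^{2s}$. We take expectations in Lemma~\ref{lem:lower}, with $L=0$ and $t\asymp P^{1/n}$, and obtain $c\le C\varepsilon^2t^{n+2s}$.

ii) Insert Lemma~\ref{lem:coef} into the first inequality of \eqref{eq:main}, with $2s>2r+k$. This gives $\E\|e_\nu\|_2^2\le CP^{-2\alpha}$, and some realization is at least as good. Conversely, choose $L$ such that Lemma~\ref{lem:coef} holds for $\ell>L$, and let $t\coloneqq\lceil C_LP^{1/n}\rceil$. Then $\hat f_0\ne0$, and $\hat f_\ell^{\,2}\ge c\,t^{-2r-k-n}\ell^{\,n-1}$ for $L<\ell\le L+t$. By \eqref{eq:parseval} and Lemma~\ref{lem:lower}, we get $\|e_\nu\|_2^2\ge c\,t^{-2r-k-n}\ge cP^{-2\alpha}$.
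\end{proof}

\begin{example}
For $r>0$, the exponent $\alpha$ is largest at $k=\lceil d/2\rceil$. So larger slices improve the rate up to half the dimension and worsen it beyond. For the distance kernel and the Laplace kernel in $\R^6$, we obtain the following values.
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
\alpha&4/5&1&4/3&5/4&6/5
\end{array}
\]
\end{example}

Riesz kernels are homogeneous, so for them the upper bound $CP^{-\alpha}$ also holds in $L^2$ of the unit ball $\mathbb B^d$. If $k\le d/2$, it cannot be improved by allowing a different, possibly non-radial function on each slice.

\begin{theorem}\label{thm:ridge}
Let $k\le d/2$, $r>-k/2$ and $r\notin2\N_0$. For all $V_1,\dots,V_P\in\G$ and all functions $h_p$ on $V_p$ with $h_p\circ\Pi_{V_p}\in L^2(\mathbb B^d)$, we have
\[
\Big\|\,\|\cdot\|^r-\sum_{p=1}^Ph_p\circ\Pi_{V_p}\Big\|_{L^2(\mathbb B^d)}\ge c\,P^{-\frac{d+2r}{2(d-k)}} .
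\]
\end{theorem}

The proof in Appendix~\ref{app:ridge} extends the comparison of ridge and polynomial approximation of radial functions, which for $k=1$ is due to Oskolkov \cite{Osk} and Konovalov, Leviatan and Maiorov \cite{KLM}.

\subsection{Slicing of Positive Definite Functions}

Let $F(\|\cdot\|)$ be continuous and positive definite, so that it is the Fourier transform of a rotation invariant, finite, positive measure $\mu$ on $\R^d$. As for lines \cite[Sect.~4.4]{RQS}, the walk to dimension $k$ keeps the distribution of the norm of the frequency. Indeed, \eqref{eq:slice} holds with
\begin{equation}\label{eq:pd}
f(z)\coloneqq\int_{\R^d}j_k(z\|\eta\|)\dd\mu(\eta),\qquad j_k(z)\coloneqq\int_{\mathbb S^{k-1}}\cos(2\pi zv_1)\dd v,
\end{equation}
because a uniform direction in a uniform subspace is uniform on $\Sp$.

\begin{corollary}
Let $f$ be given by \eqref{eq:pd}. For all $x\in\R^d$ and $s\ge0$, the rule of Theorem~\ref{thm:upper} fulfills
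\[
\bigg(\E\Big|F(\|x\|)-\sum_pw_pf(\|\Pi_{V_p}x\|)\Big|^2\bigg)^{1/2}
\le\frac C{\sqrt P}\int_{\R^d}\min\Big\{1,\frac{1+\|x\|\|\eta\|}{P^{1/n}}\Big\}^s\dd\mu(\eta),
\]
where $C$ depends only on $d$ and $s$.
\end{corollary}

\begin{proof}
It suffices to consider $s\in\N_0$. For $a\ge0$, the derivatives of $y\mapsto j_k(a\|\Pi_Vy\|)$ up to order $s$ are bounded by $C(1+a)^s$. Hence $\|j_k(a\,\cdot)\|_{(s)}\le C(1+a)^s$. Apply \eqref{eq:main} to $j_k(a\,\cdot)$ with $a=\|x\|\|\eta\|$, once with smoothness $0$ and once with $s$. Minkowski's integral inequality gives the claim.
\end{proof}

\section{Uniform and Exact Slicing}\label{sec:uniform}

A positive rule of total weight one is a tight $t$-fusion frame if and only if $\Delta_\ell=0$ for all $\ell\le t$, see \cite[Thm.~5.3]{BE}. For $2\le k\le d-2$, these equations far outnumber the parameters of $t^n$ subspaces. Still, the deterministic version of \eqref{eq:nuT} solves them to very high accuracy. The proof is given in Appendix~\ref{app:design}.

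\begin{theorem}\label{thm:design}
For $t\in\N$ and $0<\varepsilon\le\frac12$, there is a positive rule of size
\[
P\le C\,t^n\big(\log(t/\varepsilon)\big)^{2n(n+1)}
\]
with weights at most $Ct^{-n}$ and $\|\Delta_\ell\|_\infty\le\varepsilon$ for $\ell=0,\dots,t$. If $\varepsilon\le c\,t^{-n/2}$, then every rule with these bounds on $\Delta_\ell$ has size $P\ge c\,t^n$.
\end{theorem}

Next we turn to the uniform error, which for Riesz kernels gives a relative error bound on all of $\R^d$. The following theorem is proved in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
Let $f$ have order $r>0$. For every $P\ge2$, there is a positive rule of size $P$ with
\[
\|e_\nu\|_\infty\le C\begin{cases}
P^{-1-\frac rk}&\text{if }k\ge d/2,\\[2pt]
P^{-\frac{d+2r}{2(d-k)}}(\log P)^C&\text{if }k<d/2 .
\end{cases}
\]
\end{theorem}

If $F(1)\ne0$, both exponents of $P$ are sharp by Theorem~\ref{thm:optimal}\,ii).

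\begin{corollary}
Let $\delta_P$ be the infimum of the Hausdorff distances between $\mathbb B^d$ and the Minkowski sums of $P$ centered, round $k$-dimensional discs. If $k\ge d/2$, then $\delta_P\asymp P^{-1-1/k}$. If $k<d/2$ and $P\ge2$, then
\[
c\,P^{-\frac{d+2}{2(d-k)}}\le\delta_P\le C\,P^{-\frac{d+2}{2(d-k)}}(\log P)^C .
\]
\end{corollary}

\begin{proof}
The sum of the discs of radii $w_p$ in $V_p$ has the support function $\sum_pw_p\|\Pi_{V_p}x\|$, and the Hausdorff distance is the uniform distance of support functions on $\Sp$. Apply Theorems~\ref{thm:optimal} and~\ref{thm:uniform} to $F(z)=z$.
\end{proof}

Finally, we show that the exponent $n$ cannot in general be explained by a smooth family of subspaces. Write $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$. The Radon--Hurwitz number of $n$ is $\mathrm{RH}(n)\coloneqq8a+2^b$. It also governs the existence of fibrations of Euclidean space by skew affine subspaces \cite{OT}.

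\begin{proposition}\label{prop:RH}
The following are equivalent.
\begin{enumerate}[i)]
\item There is a probability measure $\nu$, concentrated on countably many $n$-dimensional $\mathcal C^1$ submanifolds of $\G$, such that $F(\|x\|)=\int f(\|\Pi_Vx\|)\dd\nu(V)$ for all even polynomials $f$ and all $x\in\R^d$.
\item $\min\{k,d-k\}\le\mathrm{RH}(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\|\Pi_{V^\perp}x\|^2=\|x\|^2-\|\Pi_Vx\|^2$, we may pass to complements and assume $k\le m=n$. By Lemma~\ref{lem:zonal}, the identity in i) is equivalent to $\int\sigma_V\dd\nu(V)=\sigma$.

Assume ii). By the Hurwitz--Radon theorem, there is a bilinear map $*\colon\R^k\times\R^n\to\R^n$ with $\|v*y\|=\|v\|\|y\|$. Take independently $v$ uniform on $\mathbb S^{k-1}$, $a$ with the $\chi_k$ distribution, and $y$ standard Gaussian in $\R^n$. Then $(av,v*y)$ is standard Gaussian in $\R^d$. Given $(a,y)$, its direction is uniform on the unit sphere of the graph of $v\mapsto v*(y/a)$. These graphs form an $n$-dimensional manifold, and their distribution fulfills i).

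Assume i). After a rotation, $\nu$ gives positive mass to an $n$-dimensional $\mathcal C^1$ manifold $\Sigma$ in the chart $\R^{n\times k}$. Let $A_0\in\Sigma$, $v\in\mathbb S^{k-1}$ and $0<\delta\le1$. Consider the cap of radius $2\delta$ around the direction of $(v,A_0v)$. Its $\sigma$-measure is at most $C\delta^{d-1}$. If $\|(A-A_0)v\|<\delta$, then the great sphere in the graph of $A$ gives this cap at least the mass $c\delta^{k-1}$. Hence
\begin{equation}\label{eq:slab}
\nu\big(\{A\in\Sigma:\|(A-A_0)v\|<\delta\}\big)\le C\delta^n .
\end{equation}
In particular, $\nu$ has a bounded density with respect to the surface measure of $\Sigma$. Let $A_0$ be a Lebesgue point with positive density, and let $\mathcal T$ be the tangent space there. Rescaling \eqref{eq:slab} and letting $\delta\to0$ shows that $\{B\in\mathcal T:\|Bv\|<1\}$ has finite volume. So $B\mapsto Bv$ is an isomorphism $\mathcal T\to\R^n$ for every $v\ne0$. We have found a $k$-dimensional space of real $n\times n$ matrices whose nonzero elements are invertible. By Adams' theorem on vector fields on spheres, this requires $k\le\mathrm{RH}(n)$, see \cite{ALP}.
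\end{proof}

For $k=d/2$, condition ii) holds only if $d\in\{2,4,8,16\}$, whereas Theorem~\ref{thm:optimal} holds in every dimension.

\section{Conclusions}\label{sec:concl}

We determined the optimal mean square rates of radial slicing onto subspaces of any dimension $k$. They are those of an integration problem in $\max\{k,d-k\}$ variables, and one randomized lattice rule attains them for every smoothness. For kernels of positive order with $F(1)\neq0$, slices of dimension $\lceil d/2\rceil$ give the best rate.

Our results are asymptotic in $P$ for fixed $d$. We have not tracked the dependence of the constants on $d$, and we make no claim about running times in practice. The weights are positive but not equal. It remains open whether the logarithm in Theorem~\ref{thm:uniform} can be removed for $2\le k<d/2$, and whether exactly tight $t$-fusion frames of size $\mathcal O(t^n)$ exist when the Radon--Hurwitz condition fails.

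\begin{thebibliography}{99}
\small
\bibitem{ALP} J.~F. Adams, P.~D. Lax, and R.~S. Phillips. On matrices whose real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{BE} C.~Bachoc and M.~Ehler. Tight $p$-fusion frames. \emph{Appl. Comput. Harmon. Anal.} 35, 2013.
\bibitem{BL} J.~Bourgain and J.~Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. \emph{Israel J. Math.} 64, 1988.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 1989.
\bibitem{BEG} A.~Breger, M.~Ehler, and M.~Gr\"af. Quasi Monte Carlo integration and kernel-based function approximation on Grassmannians. In \emph{Frames and Other Bases in Abstract and Function Spaces}. Birkh\"auser, 2017.
\bibitem{Del} P.~Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{J. Combin. Theory Ser. A} 25, 1978.
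\bibitem{EKPKL} P.~Elia, K.~R. Kumar, S.~A. Pawar, P.~V. Kumar, and H.-F. Lu. Explicit space-time codes achieving the diversity-multiplexing gain tradeoff. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{Fro} K.~K. Frolov. Upper error bounds for quadrature formulas on function classes. \emph{Dokl. Akad. Nauk SSSR} 231, 1976.
\bibitem{GSSV} P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{H} J.~Hertrich. Fast kernel summation in high dimensions via slicing and Fourier transforms. \emph{SIAM J. Math. Data Sci.} 6, 2024.
\bibitem{HJQ} J.~Hertrich, T.~Jahn, and M.~Quellmalz. Fast summation of radial kernels via QMC slicing. \emph{ICLR}, 2025. arXiv:2410.01316.
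\bibitem{John} F.~John. The ultrahyperbolic differential equation with four independent variables. \emph{Duke Math. J.} 4, 1938.
\bibitem{Kel} O.~D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
\bibitem{KLM} V.~N. Konovalov, D.~Leviatan, and V.~E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{J. Approx. Theory} 152, 2008.
\bibitem{KN} D.~Krieg and E.~Novak. A universal algorithm for multivariate integration. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{Mat} J.~Matou\v sek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177, 1996.
\bibitem{Mis} R.~Misawa. Constructing spherical designs using tight $t$-fusion frames. arXiv:2601.17294.
\bibitem{Osk} K.~I. Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.} 219, 1997.
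\bibitem{OT} V.~Ovsienko and S.~Tabachnikov. On fibrations with flat fibres. \emph{Bull. Lond. Math. Soc.} 45, 2013.
\bibitem{Pet} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{PSN} D.~Potts, G.~Steidl, and A.~Nieslony. Fast convolution with radial kernels at nonequispaced knots. \emph{Numer. Math.} 98, 2004.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{Rod} L.~Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, 1993.
\bibitem{RHN} N.~Rux, J.~Hertrich, and S.~Neumayer. Numerical methods for kernel slicing. arXiv:2510.11478.
\bibitem{RQS} N.~Rux, M.~Quellmalz, and G.~Steidl. Slicing of radial functions: a dimension walk in the Fourier space. arXiv:2408.11612.
\bibitem{SRS} B.~A. Sethuraman, B.~S. Rajan, and V.~Shashidhar. Full-diversity, high-rate space-time block codes from division algebras. \emph{IEEE Trans. Inform. Theory} 49, 2003.
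\bibitem{Sie} J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
\bibitem{SGL} A.~G. Sorokin, Y.~Guo, and L.-H. Lim. Optimal Monte Carlo integration on matrix manifolds. arXiv:2610.16965.
\bibitem{Sze} G.~Szeg\H o. \emph{Orthogonal Polynomials}. Amer. Math. Soc., 4th edition, 1975.
\bibitem{Ull} M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{Win} G.~Winkler. Extreme points of moment sets. \emph{Math. Oper. Res.} 13, 1988.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:coef}}\label{app:coef}

For $a>-k/2$, Rodrigues' formula and $\ell$ integrations by parts give
\[
\int_0^1u^aq_\ell(u)\dd\varrho(u)=q_\ell(1)\,\frac{a(a-1)\cdots(a-\ell+1)}{(a+\frac d2)(a+\frac d2+1)\cdots(a+\frac d2+\ell-1)}\int_0^1u^a\dd\varrho(u).
\]
If $a\notin\N_0$, the modulus of the fraction is $\asymp\ell^{-2a-d/2}$. By \eqref{eq:ends}, the modulus of the coefficient is then $\asymp\ell^{-2a-(k+1)/2}$.

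For any $j\in\N$, Taylor expansion of $f_1$ writes $f(\sqrt u)$ as the sum of $f_1(0)u^{r/2}$, finitely many multiples of $u^{r/2+i}$ with $i\ge1$, and a function in $\mathcal C^{2j}([0,1])$. The coefficients of the last function are $\mathcal O(\ell^{-2j})$, as one sees by applying the Jacobi differential operator $j$ times. If $j$ is large, the first term dominates. \qed

\section{Proof of Theorem \ref{thm:ridge}}\label{app:ridge}

We normalize the Lebesgue measure on $\mathbb B^d$. Let $U_N$ be the Gegenbauer polynomial $C_N^{(d/2)}$, and set $U_{N,\xi}\coloneqq U_N(\langle\cdot,\xi\rangle)$ for $\xi\in\Sp$. We use three facts, see \cite{Pet}:
\begin{itemize}
\item $U_{N,\xi}$ is orthogonal in $L^2(\mathbb B^d)$ to all polynomials of degree less than $N$;
\item $\langle U_{N,\xi},U_{N,\eta}\rangle_{L^2(\mathbb B^d)}=c_NU_N(\langle\xi,\eta\rangle)$ with some $c_N>0$;
\item $U_N(\langle\xi,\eta\rangle)$ is the reproducing kernel of the space $\mathcal H_N\subset L^2(\sigma)$ of homogeneous polynomials of degree $N$.
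\end{itemize}
Hence the maps $\mathcal J_N\varphi\coloneqq c_N^{-1/2}\int\varphi(\xi)U_{N,\xi}\dd\sigma(\xi)$ are isometries $\mathcal H_N\to L^2(\mathbb B^d)$ with mutually orthogonal ranges, and
\[
\langle\mathcal J_N\varphi,U_{j,\eta}\rangle=\delta_{j,N}\,c_N^{1/2}\varphi(\eta).
\]
The functions $U_{j,\eta}$ with $\eta\in\Sp\cap V$ span all polynomials in $\Pi_Vx$. These are dense among the square integrable functions of $\Pi_Vx$. So if $\varphi$ vanishes on $V$, then $\mathcal J_N\varphi$ is orthogonal to every such function.

Here $n=d-k$. For every $\ell\ge t\coloneqq\lceil CP^{1/n}\rceil$, Lemma~\ref{lem:fool} provides $\psi_\ell\in\mathcal H_{2\ell}$ that vanishes on all $V_p$ and has $\|\psi_\ell\|_2\le1$ and $\int\psi_\ell\dd\sigma\ge\frac12$. The average of $\mathcal J_{2\ell}\psi_\ell$ over all rotations is $(\int\psi_\ell\dd\sigma)\,\mathcal J_{2\ell}1$. Thus Bessel's inequality shows that the error $e$ in the theorem satisfies
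\[
\|e\|_{L^2(\mathbb B^d)}^2\ge\sum_{\ell\ge t}\langle e,\mathcal J_{2\ell}\psi_\ell\rangle^2\ge\frac14\sum_{\ell\ge t}\big\langle\|\cdot\|^r,\mathcal J_{2\ell}1\big\rangle^2 .
\]
The functions $\mathcal J_{2\ell}1$ are the orthonormal polynomials in $\|x\|^2$, which has the beta distribution with parameters $(\frac d2,1)$. By Lemma~\ref{lem:coef} with $(d,2)$ in place of $(k,m)$, the last sum is at least $c\,t^{-2r-d}$. \qed

\section{Proof of Theorem \ref{thm:design}}\label{app:design}

We use the deterministic version of $\nu_T$. Let $\varphi$ be a homogeneous polynomial of degree $2\ell\le2t$ with $\|\varphi\|_\infty\le1$. Let $g$ be given by \eqref{eq:john}, and let $W$ be one of the functions $\tilde W_i$ in \eqref{eq:pieces}. We claim that
\begin{equation}\label{eq:subexp}
\Big|Q(Wg)-\int Wg\Big|\le C\,t^m\exp\big(-c\,(T/t)^{\frac1{2n+2}}\big).
\end{equation}

\emph{1. Plane waves.} Since $W$ is in the Gevrey class of order two, $|\hat W(Y)|\le C\exp(-2c(1+\|Y\|)^{1/2})$. Let $Y$ have rank at most one. By \eqref{eq:poisson}, the error of $Q$ for $W\e^{2\pi\ii\langle Y,\cdot\rangle}$ is $\sum_{\gamma\ne0}\hat W(\gamma-Y)$. We estimate one half of the exponent by Lemma~\ref{lem:count}\,ii). The other half has a bounded sum, as $\Gamma$ is $1$-separated. So this error is at most
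\begin{equation}\label{eq:wave}
C\exp\Big(-c\Big(\frac T{1+\|Y\|}\Big)^{\frac1{2n}}\Big).
\end{equation}

\emph{2. Decomposition of $g$.} Kellogg's inequality \cite{Kel} states that a homogeneous polynomial $h$ satisfies $\|\partial_\xi h\|_\infty\le\deg h\,\|h\|_\infty$ for unit vectors $\xi$. By Taylor expansion, $|\varphi(a+\ii b)|\le(\|a\|+\|b\|)^{2\ell}$ for $a,b\in\R^d$. Hence $\tilde\varphi(z)=\varphi(z)(z^\tT z)^{-\ell-k/2}$ is holomorphic and bounded by $C$ for $z=a+\ii b$ with $\|a\|\ge1$ and $\|b\|\le1/(2t)$.

Let $\theta$ be a cutoff function on $\R^m$ in the Gevrey class of order two, equal to one at all $Av$ with $X\in\operatorname{supp}W$ and $v\in\mathbb S^{k-1}$. By Cauchy's estimates, $h_v\coloneqq\theta\,\tilde\varphi(v,\cdot)$ fulfills $|\partial^\beta h_v|\le C^{|\beta|+1}\beta!^2\,t^{|\beta|}$. Consequently,
\[
|\hat h_v(\eta)|\le C\exp(-c\,\zeta^{1/2}),\qquad\zeta\coloneqq(1+\|\eta\|)/t .
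\]
By \eqref{eq:john} and Fourier inversion,
\[
W(X)g(X)=\int_{\mathbb S^{k-1}}\int_{\R^m}\hat h_v(\eta)\,W(X)\,\e^{2\pi\ii\langle\eta v^\tT,X\rangle}\dd\eta\dd v,
\]
where $\eta v^\tT$ is padded with zeros. We apply \eqref{eq:wave} under the integral. As $\zeta^{1/2}+(T/(t\zeta))^{1/(2n)}\ge(T/t)^{1/(2n+2)}$ and $\int\exp(-c\zeta^{1/2})\dd\eta\le Ct^m$, this proves \eqref{eq:subexp}.

\emph{3. Choice of $T$.} By \eqref{eq:pieces}, \eqref{eq:subexp} and Lemma~\ref{lem:zonal}\,iv), we have for $\ell\le t$ that
\[
\|\Delta_\ell\|_\infty\le Ct^{2d}\exp\big(-c\,(T/t)^{\frac1{2n+2}}\big).
\]
This is at most $\varepsilon$ for $T\coloneqq Ct(\log(t/\varepsilon))^{2n+2}$ with $C$ large. The bounds on size and weights follow from those for $\nu_T$.

Conversely, suppose that a rule has $\|\Delta_\ell\|_\infty\le\varepsilon$ for $\ell\le t$, and that $P/t^n$ is so small that Lemma~\ref{lem:lower} applies with $L=0$. Then $2t^n\varepsilon^2\ge c$, which fails if $\varepsilon t^{n/2}$ is small enough. \qed

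\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

We may assume that $P$ is large, since the zero rule has bounded error.

\textbf{The case $k\ge d/2$.} Here $n=k$. We take the deterministic version of $\nu_T$ with $T=(P/C_0)^{1/k}$ and show that each chart contributes at most $CT^{-r-k}$ to the error. Replacing $x$ by $R_i^\tT x$, we may drop the index $i$. For $x=(x',x'')\in\R^k\times\R^m$, we have
\[
\|\Pi_{V_X}x\|^2=y^\tT(I+A^\tT A)^{-1}y\qquad\text{with}\quad y=x'+A^\tT x'' .
\]
Extend $f_0,f_1$ smoothly to $[0,\infty)$. Let $\theta\in\mathcal C_c^\infty(\R^k)$ be equal to one at all $y$ that occur, and set
\[
h(X,y)\coloneqq W(X)\,\theta(y)\,f\big((y^\tT(I+A^\tT A)^{-1}y)^{1/2}\big).
\]
Each derivative $\partial_X^\beta h$ is the sum of a smooth function and a function whose $y$-derivatives of order $j$ are $\mathcal O(\|y\|^{r-j})$, both with compact support. By a dyadic decomposition in $\|y\|$, the Fourier transform $b(X,\eta)$ of $h$ with respect to $y$ satisfies
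\[
|\partial_X^\beta b(X,\eta)|\le C_\beta(1+\|\eta\|)^{-r-k}.
\]
This is integrable since $r>0$. With $\xi\coloneqq(x'',0)\in\R^n$, Fourier inversion gives
\[
W(X)f(\|\Pi_{V_X}x\|)=\int_{\R^k}\e^{2\pi\ii\langle\eta,x'\rangle}\,b(X,\eta)\,\e^{2\pi\ii\langle\xi\eta^\tT,X\rangle}\dd\eta .
\]
By \eqref{eq:poisson}, for every $M$ the error is at most
\begin{equation}\label{eq:amp}
C_M\int_{\R^k}(1+\|\eta\|)^{-r-k}H(\eta)\dd\eta,\qquad
H(\eta)\coloneqq\sum_{\gamma\in\Gamma\setminus\{0\}}(1+\|\gamma-\xi\eta^\tT\|)^{-M}.
\end{equation}
Fix $s>r+k$ and $M>n^2+ns$.

If $\|\xi\|\le c_0$ for a small constant $c_0$, then $\|y\|\ge\frac12$ on the support of $W$. We can then let $\theta$ vanish near the origin, so that the first factor in \eqref{eq:amp} can be replaced by any negative power of $1+\|\eta\|$. Lemma~\ref{lem:count} gives $H(\eta)\le C((1+\|\eta\|)/T)^s$, and the error is at most $CT^{-s}$.

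Now let $\|\xi\|>c_0$. For $N,K\ge1$, consider the pairs $(\eta,\gamma)$ with $\|\eta\|\le N$, $\gamma\neq0$ and $\|\gamma-\xi\eta^\tT\|\le K$. For each $\gamma$, these $\eta$ form a set of volume at most $CK^n$. Let $Y$ be the symmetric matrix with eigenvalue $2(N+K)$ on $\xi$ and $2K$ on $\xi^\perp$. Then $\|Y^{-1}\gamma\|\le1$ and $\det Y\le CNK^n$. By Lemma~\ref{lem:count}\,i) for the lattice $Y^{-1}\Gamma$, at most $C(NK^n/T)^j$ points $\gamma$ occur, both for $j=n$ and for $j=s$. Summation over dyadic $K$ with the weights $K^{-M}$ yields
\[
\int_{\|\eta\|\le N}H(\eta)\dd\eta\le C\min\big\{(N/T)^k,(N/T)^s\big\}.
\]
We multiply by $N^{-r-k}$ and sum over dyadic $N$. As $k<r+k<s$, the expression \eqref{eq:amp} is at most $CT^{-r-k}$.

\textbf{The case $k<d/2$.} We blur the rule of Theorem~\ref{thm:design} by small rotations. Then we discretize again by independent random measures that preserve local moments, a step taken from Bourgain and Lindenstrauss \cite{BL}. Let $B\coloneqq d^2+2d+r$, let $t$ be large, and set $\rho\coloneqq B(\log t)/t\le1$. Let $\sum_pw_p\delta_{V_p}$ be the rule of Theorem~\ref{thm:design} with $\varepsilon=t^{-B}$. Its total weight is at most $2$.

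\emph{1. Blurring.} For $R\in\mathrm{SO}(d)$, set $\delta(R)\coloneqq1-\frac1d\tr R=\frac1{2d}\|R-I\|_{\mathrm F}^2\in[0,2]$. With the Chebyshev polynomial $\mathsf T_t$, let $\kappa$ be the probability measure with Haar density
\[
c_t\,\mathsf T_t\big(1+\rho^2-\delta(R)\big)^2 .
\]
The set $\{\delta\le\rho^2/2\}$ has Haar measure at least $ct^{-d^2}$, and there the square is at least $\frac14(1+\rho)^{2t}\ge\frac14t^B$. So $c_t\le Ct^{d^2-B}$. Outside $\mathcal N\coloneqq\{\delta\le\rho^2\}$, the square is at most one. Hence the normalized restriction $\kappa'$ of $\kappa$ to $\mathcal N$ differs from $\kappa$ by at most $Ct^{d^2-B}$ in total variation.

The density of $\kappa$ is a polynomial of degree $2t$ in the entries of $R$, so averaging with $\kappa$ annihilates the spherical harmonics of degree greater than $2t$. For a bounded function $\omega$ on $[0,1]$, the function $S_\omega(x)\coloneqq\sum_pw_p\,\omega(\|\Pi_{V_p}x\|)$ has the harmonic expansion $\hat\omega_0+\sum_\ell\hat\omega_\ell\Delta_\ell$. Therefore
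\begin{equation}\label{eq:blur}
\Big|\int S_\omega(R^\tT x)\dd\kappa'(R)-\hat\omega_0\Big|\le Ct^{d^2-B}\sup|\omega|\qquad\text{for all}\quad x\in\Sp .
\end{equation}

\emph{2. Discretization.} Fix an integer $s>r+k/2$. Consider the probability measures on $\mathcal N$ that agree with $\kappa'$ on all polynomials of degree less than $s$. They form a compact, convex, metrizable set whose extreme points have at most $C$ atoms, see \cite{Win}. By Choquet's theorem, there is a random extreme point with mean $\kappa'$. Take independent copies $\kappa_p$ and define the positive rule
\[
\nu\coloneqq\sum_pw_p\int\delta_{RV_p}\dd\kappa_p(R).
\]
Its size is at most $Ct^n(\log t)^C$. By \eqref{eq:blur} with $\omega=f$, its error is $e_\nu(x)=\sum_pD_p(x)+\mathcal O(t^{d^2-B})$ with the independent, centered random variables
\[
D_p(x)\coloneqq w_p\int f(\|\Pi_{V_p}R^\tT x\|)\dd(\kappa_p-\kappa')(R).
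\]

\emph{3. Concentration.} For $R\in\mathcal N$, the vector $y=\Pi_{V_p}R^\tT x$ is linear in $R$ and lies within $\sqrt{2d}\,\rho$ of $y_0\coloneqq\Pi_{V_p}x$. Polynomials in $y$ of degree less than $s$ do not contribute to $D_p(x)$. For $f_0(\|y\|^2)$, the Taylor remainder at $y_0$ is $\mathcal O(\rho^s)$. The term $\|y\|^rf_1(\|y\|^2)$ is itself $\mathcal O(\rho^r)$ if $\|y_0\|\le2\sqrt{2d}\,\rho$, and otherwise its Taylor remainder is $\mathcal O(\rho^s\|y_0\|^{r-s})$. With $\omega(z)\coloneqq(1+z/\rho)^{2r-2s}$ and $w_p\le Ct^{-n}$, we obtain the deterministic bound
\[
|D_p(x)|^2\le Ct^{-n}\rho^{2r}\,w_p\,\omega(\|\Pi_{V_p}x\|).
\]
We have $S_\omega(x)\le CS_\omega(R^\tT x)$ for $R\in\mathcal N$, and $\hat\omega_0\le C\rho^k$ because $2s-2r>k$. So \eqref{eq:blur} gives $S_\omega(x)\le C\rho^k$. The bounds on $|D_p(x)|^2$ thus add up to at most $Ct^{-n}\rho^{2r+k}$. By Hoeffding's inequality, for each $x$ and $a>0$,
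\[
\Big|\sum_pD_p(x)\Big|\le C\,a\,t^{-n/2}\rho^{r+k/2}
\]
holds with probability at least $1-2\e^{-a^2}$.

The function $\sum_pD_p$ is H\"older continuous with exponent $\min\{r,1\}$ and a bounded constant. So it suffices to control it on a net of $t^C$ points, for which we take $a=C\sqrt{\log t}$. Some realization of $\nu$ then satisfies $\|e_\nu\|_\infty\le Ct^{-r-d/2}(\log t)^C$, where we used $n+k=d$. Choosing the largest $t$ for which the above size bound is at most $P$ finishes the proof. \qed

\end{document}
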